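# Learning Context-Free Languages via Recursive Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a context-free language from membership queries is a basic problem of grammatical inference. It is cryptographically hard under arbitrary input distributions, and existing algorithms either restrict the grammar or need information about its derivations. We show that, under every product distribution, all context-free grammars can be learned from membership queries in quasi-polynomial time. For a grammar with $S$ rules and strings of length $n$, error $\varepsilon$ is reached in time $(nS)^{O(\log^2 n)}\varepsilon^{-O(\log n)}$ with nonadaptive queries. To our knowledge, no subexponential bound was known, even for nondeterministic finite automata under the uniform distribution. Our method rebuilds a function from approximations of a few of its restrictions, with an error that is linear in theirs. For unambiguous grammars we obtain the same running time in the agnostic model. Both results extend to known hidden Markov sources, and the first extends to multiple context-free grammars.

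***Keywords—*** Grammatical inference, membership queries, agnostic learning, cut norm, range estimation

## 1 Introduction

Context-free grammars are a standard model of syntax in programming languages, natural language and biological sequences. The learning problem is to predict which strings belong to an unknown language, given the ability to ask whether chosen strings belong to it. For deterministic finite automata, Angluin (1987) solved this problem in polynomial time. For context-free grammars, efficient algorithms are known for subclasses (Ishizaka, 1990; Clark and Eyraud, 2007) and for teachers who reveal the shapes of parse trees (Sakakibara, 1990).

Two hardness results explain the difficulty. Under cryptographic assumptions, membership queries do not give polynomial-time learning of context-free grammars, or even nondeterministic automata, when the input distribution is arbitrary (Angluin and Kharitonov, 1995). Without queries, even deterministic automata are hard to learn under the uniform distribution (Daniely and Vardi, 2021).

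These results leave open the combination of membership queries with a benign distribution. This is the setting in which decision trees and DNF formulas are learnable (Kushilevitz and Mansour, 1993; Jackson, 1997). We know of no $2^{o(n)}$-time algorithm in this setting for grammars, or nondeterministic automata, of size polynomial in the string length $n$. In this paper we give a quasi-polynomial one.

### 1.1 Recursive slicing

Let $\mu$ be an unknown product distribution on $\Sigma^n$, where $\Sigma$ is a finite alphabet. Let $f_G:\Sigma^n\to\{0,1\}$ indicate the language of an unknown grammar $G$ with at most $S$ rules. The learner can sample from $\mu$ and query a label function $y:\Sigma^n\to\{0,1\}$. Our algorithms run in time
$$
\operatorname{poly}(|\Sigma|)\cdot (nS)^{O(\log^2 n)}\,\varepsilon^{-O(\log n)}. \tag{1}
$$
They return a classifier $h$ that can be evaluated within the same bound, without further queries.

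When $y=f_G$, for an arbitrary and possibly ambiguous grammar, the first algorithm achieves
$$
\mathbb E\,\mu(h\ne f_G)\le\varepsilon. \tag{2}
$$
When $y$ is arbitrary, the second achieves
$$
\mathbb E\,\mu(h\ne y)\le\min_{G\text{ unambiguous, at most }S\text{ rules}}\mu(f_G\ne y)+\varepsilon. \tag{3}
$$

To describe the first algorithm, cut the positions into four consecutive blocks. Every parse tree has a node whose span contains one block and misses another. Hence the language is a union of polynomially many sets, each of which is a rectangle in some pair of blocks once the other two blocks are fixed. We show that such a function can be rebuilt from a few *slices*, which are restrictions that fix one block to a sampled value. A slice has the same structure on about $3n/4$ positions, so it can be learned recursively.

The difficulty is that the slices are only known approximately. If each level turned an error $\eta$ into $\sqrt\eta$, then $\Theta(\log n)$ levels would require exponentially small errors at the bottom. Our reconstruction turns $\eta$ into $\operatorname{poly}(nS)\cdot\eta$, and this gives (1).

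The running time is not polynomial, and $h$ is not a grammar. Also, as usual in distribution-specific learning, (2) is informative only when the language has non-negligible mass. Section 5 gives examples and extends the class of distributions.

### 1.2 Related literature

Polynomial-time query algorithms are known for multiplicity automata (Beimel et al., 2000), and for functions with small prefix covers under product distributions (Gopalan, Klivans and Meka, 2012). Both use a small description of the function across each prefix–suffix cut. A nondeterministic automaton can have exponential rank across such a cut, and for a grammar the useful cut varies with the string. Agnostic query algorithms are known for decision trees (Gopalan, Kalai and Klivans, 2008) and Gaussian multi-index models (Diakonikolas et al., 2023).

Carmosino et al. (2016) derive query learners from natural lower bounds, for circuit classes that contain $\mathrm{AC}^0[p]$. Karchmer (2024) asks what learning algorithms follow from lower bounds based on communication complexity. He obtains learners that succeed for most targets drawn from a samplable distribution, by predicting a matrix entry from other entries in its row and column. Theorem 3 below uses predictions of this kind and applies to every target with a suitable rectangle cover.

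Several ingredients are classical.

- Balanced nodes of parse trees and the resulting rectangles go back to Lewis, Stearns and Hartmanis (1965) and Ogden, Ross and Winklmann (1985). Gore et al. (1997) use logarithmic-depth decompositions to sample from a known grammar in quasi-polynomial time.
- Learning through downward self-reduction appears in Impagliazzo and Wigderson (2001).
- Cut-norm approximation by sampling is due to Frieze and Kannan (1999) and Alon et al. (2003).
- Our bounded approximators follow Trevisan, Tulsiani and Vadhan (2009) and Feldman (2010), with the regret analysis of Zinkevich (2003).
- Section 4 estimates one range on each side of a cut and then works in the product of the two ranges. For this technique see Halko, Martinsson and Tropp (2011) for matrices, and Peng, Khoo and Wang (2024) for functions.

### 1.3 Organization

Section 2 reconstructs a function from noisy slices. Section 3 applies this step recursively and proves (2), and Section 4 proves (3). Section 5 verifies our structural condition for grammars and treats hidden Markov sources. Section 6 lists open questions. The longer proofs are in the appendices.

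### 1.4 Notations

Write $[n]=\{1,\dots,n\}$, and assume $n\ge2$ and $\varepsilon\in(0,1)$. For $J\subseteq[n]$, let $\mu_J$ be the marginal of $\mu$ on $\Sigma^J$. For $w\in\Sigma^{[n]\setminus J}$, let $f(\cdot,w)$ be the corresponding restriction of $f$ to $\Sigma^J$.

All domains are finite probability spaces. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to the measure of the domain, and $\|\cdot\|_\infty$ is the maximum absolute value. An expectation without a subscript is over the randomness of the algorithm. We put $(u\otimes v)(a,b)=u(a)v(b)$ and $\operatorname{sign}(0)=1$. The map $\operatorname{clip}_{[\alpha,\beta]}$ truncates a function pointwise to $[\alpha,\beta]$.

### 1.5 Background: grammars and cut norms

Grammars are in Chomsky normal form, with rules $X\to YZ$ and $X\to c$ for $c\in\Sigma$. Conversion to this form increases the size polynomially. The *span* of a node of a parse tree is the interval of positions below it. A grammar is *unambiguous* if no string has two parse trees.

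For a function $\varphi$ on a product $\mathcal A\times\mathcal B$ of probability spaces, define
$$
(\varphi v)(a)=\mathbb E_b\,\varphi(a,b)v(b),\qquad
\|\varphi\|_\square=\max_{\|u\|_\infty,\|v\|_\infty\le1}\langle\varphi,u\otimes v\rangle .
$$
Note that $\|\varphi\|_\square\le\|\varphi\|_1$. We use the following algorithmic form of Grothendieck's inequality.

**Theorem 1** (Alon and Naor, 2006). *There are an absolute constant $\kappa\in(0,1]$ and a deterministic polynomial-time algorithm that, given a rational $N\times N$ matrix $A$, returns $\sigma\in\{\pm1\}^N$ with*
$$
\sum_j\Big|\sum_i\sigma_iA_{ij}\Big|\ \ge\ \kappa\max_{\alpha,\beta\in[-1,1]^N}\sum_{i,j}\alpha_iA_{ij}\beta_j .
$$

## 2 Function recovery from noisy slices

Throughout this section, $\Omega=\Omega_1\times\dots\times\Omega_k$ is a product of $k\ge2$ probability spaces, which we call blocks.

### 2.1 Crosses and slices

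**Definition 1.** A *cross* is a product $uv$ of functions $u,v:\Omega\to\{0,1\}$ such that, for some $p\ne q$, the function $u$ does not depend on block $q$ and $v$ does not depend on block $p$.

The factors may be arbitrarily complicated, and both may depend on the other $k-2$ blocks. A *slice* of $F:\Omega\to\mathbb R$ along block $p$ is a restriction $F(a,\cdot)$ with $a\in\Omega_p$.

Our target $f$ is an OR of crosses, possibly with different pairs $(p,q)$. We have $k$ approximations $F_1,\dots,F_k$ of $f$, which need not agree with each other. We may use only a few slices of each $F_p$, all along block $p$.

### 2.2 The stitching algorithm

We improve an estimate $W_t$ in rounds. For each pair of blocks, we fix the remaining coordinates and view the residual as a matrix. A round has three stages.

- **Column stage.** Apply Theorem 1 to a sampled submatrix, and use the sampled rows to assign a sign to every column.
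- **Row stage.** Use freshly sampled columns to assign a sign to every row.
- **Update stage.** Move the estimate along the product of the two signs.

> **Algorithm 1: Stitching**
>
> **INPUT:** An integer $m\ge k$, and slices of $F_1,\dots,F_k$ on request.
>
> Set $N=T=m^2$ and $W_1=0$. For $t=1,\dots,T$:
>
> 1. For each pair $p<q$, write a point of $\Omega$ as $(a,b,z)$ with $a\in\Omega_p$ and $b\in\Omega_q$, and do the following.
>    - Draw fresh independent samples $a_1,\dots,a_N$ from $\Omega_p$, and $b_1,\dots,b_N,b'_1,\dots,b'_N$ from $\Omega_q$.
>    - Put $\varphi_1=F_p-W_t$ and $\varphi_2=F_q-W_t$. Let $\sigma(z)$ be the output of Theorem 1 on the matrix $(\varphi_1(a_i,b_j,z))_{i,j}$.
>    - Define $v(b,z)=\operatorname{sign}\sum_i\sigma_i(z)\varphi_1(a_i,b,z)$.
>    - Define $u(a,z)=\operatorname{sign}\sum_jv(b_j',z)\varphi_2(a,b'_j,z)$, and put $h_{t,p,q}=uv$.
> 2. Let $h_t$ be the average of the $h_{t,p,q}$ over all pairs. Define $W_{t+1}=\operatorname{clip}_{[0,1]}(W_t+h_t/m)$.
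>
> **OUTPUT:** $W=\frac1T\sum_{t=1}^TW_t$.

These functions are never tabulated. The output is stored as the list of samples together with the slices $F_p(a_i,\cdot)$ and $F_q(b'_j,\cdot)$. The formulas are evaluated when a test point arrives.

**Theorem 2.** *Let $f$ be an OR of at most $s$ crosses, and let $F_1,\dots,F_k:\Omega\to[0,1]$ be arbitrary. Put*
$$
\eta=\frac1k\sum_{p=1}^k\|F_p-f\|_1,\qquad \Lambda=\frac{7(2s+1)}{\kappa}\binom k2 .
$$
*The output of Algorithm 1 takes values in $[0,1]$ and satisfies*
$$
\mathbb E\|W-f\|_1\le\Lambda\,(\eta+1/m). \tag{4}
$$
*It uses at most $k^2m^4$ slices, and its values have $O(\log m)$ bits. It can be evaluated at any point with $m^{O(k)}$ slice evaluations and $m^{O(k)}$ further operations, provided the slice values have $O(\log m)$ bits.*

The proof is in Appendix A. What matters for the recursion is that $\Lambda$ depends on neither $m$ nor $\eta$: using more slices does not increase the effect of their errors.

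## 3 Language learning by slicing

We now produce the slices by recursion. This requires a cover by crosses for every choice of blocks.

**Definition 2.** A function $f:\Sigma^n\to\{0,1\}$ is *$(s,k)$-separable* if the following holds for all nonempty $J_1,\dots,J_k\subseteq[n]$ with $\max J_p<\min J_{p+1}$ for every $p<k$. The function $f$ is an OR of at most $s$ products $uv$ of Boolean functions, where in each product $u$ does not depend on the positions in some $J_q$, and $v$ does not depend on the positions in some $J_p$ with $p\ne q$.

**Assumption 1.** The distribution $\mu$ is a product distribution on $\Sigma^n$. The learner can draw independent samples from $\mu$ and query a fixed function $y:\Sigma^n\to\{0,1\}$.

> **Algorithm 2: $\mathrm{Learn}(J,w)$**
>
> **INPUT:** A set $J\subseteq[n]$, an assignment $w\in\Sigma^{[n]\setminus J}$, and global parameters $k,m$.
>
> 1. If $|J|<k$, query and return the table of $y(\cdot,w)$.
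> 2. Otherwise, split $J$ into consecutive blocks $J_1,\dots,J_k$ whose sizes differ by at most one.
> 3. Run Algorithm 1 with $\Omega_p=(\Sigma^{J_p},\mu_{J_p})$. When the slice $F_p(a,\cdot)$ is first requested, define it to be $\mathrm{Learn}(J\setminus J_p,(w,a))$.
>
> **OUTPUT:** The function returned by Algorithm 1.

**Theorem 3.** *Suppose Assumption 1 holds and $f$ is $(s,k)$-separable. Let $\Lambda$ be as in Theorem 2, and set*
$$
L=\lceil2k\ln n\rceil,\qquad m=\lceil4\Lambda^L/\varepsilon\rceil .
$$
*Let $W=\mathrm{Learn}([n],\emptyset)$ and $h=\mathbf 1\{W\ge1/2\}$. Then*
$$
\mathbb E\,\mu(h\ne f)\le\varepsilon+2\Lambda^L\,\mu(y\ne f). \tag{5}
$$
*The queries are nonadaptive. Constructing $h$, and evaluating it at a point, take time $|\Sigma|^{O(k)}m^{O(kL)}$. For fixed $k$, this is $\operatorname{poly}(|\Sigma|)\,(2s)^{O(\log^2n)}\varepsilon^{-O(\log n)}$.*

The proof is in Appendix B. Example 1 in Section 5 shows that $f_G$ is $(Sn^2,4)$-separable for every grammar with at most $S$ rules. This gives our main result.

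**Corollary 1.** *Under any unknown product distribution, context-free grammars with at most $S$ rules are learnable to expected error $\varepsilon$ from nonadaptive membership queries, within time (1). The same holds for nondeterministic finite automata and regular expressions of size at most $S$.*

The last sentence follows because these representations convert to grammars of polynomial size. By (5), the learner also tolerates adversarial label errors on a set of measure $\varepsilon(nS)^{-O(\log n)}$. As usual, independent repetition and validation on fresh samples turn guarantees such as (2) and (3) into high-probability guarantees.

## 4 Agnostic learning of unambiguous grammars

The bound (5) multiplies the label noise by a quasi-polynomial factor. For unambiguous grammars we can instead match the optimal error. Such a language is a *sum* of products $u\otimes v$ whose factors are of the same kind, so we can work with correlations alone.

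Call $I\subset J$ *balanced* if it is the intersection of $J$ with an interval and $|J|/3<|I|\le2|J|/3$. There are at most $n^2$ balanced subsets of $J$. For each of them, we estimate a range on both sides of the cut, and we search for a product of two range elements that correlates with the residual.

The following procedures share an integer $m\ge n$, and we put $M=m^4$.

> **Algorithm 3: $\mathrm{Fit}(J,\varphi,\mathcal R)$**
>
> **INPUT:** An oracle for $\varphi:\Sigma^J\to[-1,1]$, and a list $\mathcal R$ of at most $m^2$ stored functions $\Sigma^J\to[-1,1]$.
>
> If $|J|=1$, return the table of $\varphi$, rounded to the nearest multiples of $1/M$. Otherwise set $W_1=0$, and for $t=1,\dots,M^2$:
>
> 1. Put $\psi=(\varphi-W_t)/2$. For each balanced $I$, independently compute the lists $\mathrm{Range}(I,\psi)$ and $\mathrm{Range}(J\setminus I,\psi)$.
> 2. Let $\mathcal C_t$ consist of the functions $\pm r$ with $r\in\mathcal R$, and the functions $\pm r\otimes r'$ with $r,r'$ in the two lists of some balanced $I$.
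> 3. Estimate $\langle\varphi-W_t,c\rangle$ for all $c\in\mathcal C_t$ from $16|\mathcal C_t|M^2$ fresh samples. Let $c_t$ have the largest estimate.
> 4. Set $W_{t+1}=\operatorname{clip}_{[-1,1]}(W_t+c_t/M)$.
>
> **OUTPUT:** $W=M^{-2}\sum_{t=1}^{M^2}W_t$.
>
> **Subroutine $\mathrm{Range}(I,\psi)$.** For $i=1,\dots,m^2$, draw $b_i\sim\mu_{J\setminus I}$ and set $r_i=\mathrm{Fit}(I,\psi(\cdot,b_i),\{r_1,\dots,r_{i-1}\})$. Return $r_1,\dots,r_{m^2}$.

To obtain a classifier, put $\varphi=2y-1$ and $H_1=0$. For $t=1,\dots,m^2$, set
$$
R_t=\mathrm{Fit}([n],\varphi,\{1,H_t\}),\qquad H_{t+1}=\operatorname{clip}_{[-1,1]}(H_t+R_t/m). \tag{6}
$$
Let $H=m^{-2}\sum_{t=1}^{m^2}H_t$. Draw $\theta$ uniformly from $[-1,1]$, and return $h=\mathbf 1\{H\ge\theta\}$.

**Theorem 4.** *Suppose Assumption 1 holds, with $y$ arbitrary. Set*
$$
s=Sn^3,\qquad L=\lceil\log_{3/2}n\rceil,\qquad m=\lceil2(14s)^L/\varepsilon\rceil .
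$$
*For every unambiguous grammar $G$ with at most $S$ rules,*
$$
\mathbb E\,\mu(h\ne y)\le\mu(f_G\ne y)+\varepsilon .
$$
*Constructing $h$, and evaluating it at a point, take time at most (1).*

The proof is in Appendix C.

## 5 Examples of separable functions

**Example 1** (Context-free grammars). Let $G$ have at most $S$ rules and start symbol $X_0$. We show that $f_G$ is $(Sn^2,4)$-separable.

Fix blocks $J_1,\dots,J_4$ as in Definition 2. For a nonterminal $X$ and an interval $I=[i,j]$, define
$$
u_{X,I}(x)=\mathbf 1\{X\Rightarrow^*x_i\cdots x_j\},\qquad
v_{X,I}(x)=\mathbf 1\{X_0\Rightarrow^*x_1\cdots x_{i-1}\,X\,x_{j+1}\cdots x_n\}.
$$
Composing the two derivations shows that $u_{X,I}v_{X,I}\le f_G$. Keep the pairs $(X,I)$ for which $I$ contains a block $J_p$ and is disjoint from a block $J_q$. For these pairs, $u_{X,I}$ does not depend on $J_q$ and $v_{X,I}$ does not depend on $J_p$. At most $Sn^2$ of the products are nonzero.

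It remains to cover every $x$ with $f_G(x)=1$. In a parse tree of $x$, take a lowest node whose span $I$ contains a whole block $J_p$. If $I$ is a single position, it meets only one block.

Otherwise the node has two children, and neither child's span contains a block. An interval that meets three blocks contains the middle one, so each child's span meets at most two blocks. Both spans meet $J_p$, so $I$ meets at most three blocks. In either case $I$ misses a block, and the product for this node covers $x$.

Languages of non-negligible density arise from every grammar. The strings within Hamming distance $t$ of the language of $G$ have a grammar of size $\operatorname{poly}(S,t,|\Sigma|)$, obtained by attaching an error count to each nonterminal. This grammar is typically ambiguous. Increasing $t$ by one multiplies the uniform density by at most $n|\Sigma|$. So if the original density lies in $(0,1/2]$, some $t$ gives a density between $1/(2n|\Sigma|)$ and $1/2$.

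**Example 2** (Multiple context-free grammars). In the grammars of Seki et al. (1991), nonterminals derive tuples of strings, which allows the crossing dependencies found in natural language. Suppose there are at most $S$ rules and tuples have at most $r$ components. Suppose also that each rule combines at most $r$ nonterminals and at most $r$ terminal occurrences, using every component exactly once.

The span of a node now consists of at most $r$ intervals. Take a lowest node whose span contains a whole block. Each interval of each child meets at most two blocks, so the span of this node meets at most $2r^2+r$ blocks.

Define $u$ and $v$ as in Example 1, indexed by a nonterminal and a tuple of intervals. Thus $u$ checks that the nonterminal derives the corresponding tuple of substrings. The factor $v$ checks that the remaining letters have a derivation that places this nonterminal on those intervals. It follows that the language is $(S(n+1)^{2r},\,2r^2+r+1)$-separable. For fixed $r$, Theorem 3 again gives running time (1).

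**Example 3** (Hidden Markov sources). Let the strings come from a known hidden Markov source with state set $Q$ and initial state $q_0$. At each step the source draws a letter and a next state, with probabilities that are multiples of $1/B$.

Represent a step by a map $\delta:Q\times[B]\to\Sigma\times Q$ applied to a uniform element of $[B]$. This gives a map $\pi:[B]^n\to\Sigma^n$ that sends the uniform distribution to the law of the source.

The function $f_G\circ\pi$ has a grammar of size $\operatorname{poly}(S,|Q|,B)$, given by the usual triple construction:

- A rule $X\to YZ$ gives the rules $(q,X,q'')\to(q,Y,q')(q',Z,q'')$.
- A rule $X\to c$ gives $(q,X,q')\to z$ whenever $\delta(q,z)=(c,q')$.
- A new start symbol has the rules of all the symbols $(q_0,X_0,q')$.

This grammar is unambiguous if $G$ is.

Run either learner on $y\circ\pi$. To classify $x$, sample $z$ uniformly from $\pi^{-1}(x)$ by dynamic programming and output $h(z)$. When $x$ comes from the source, $z$ is uniform. Hence (2) and (3) hold under the source, with a randomized classifier and with $S$ replaced by $S|Q|B$ in (1).

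## 6 Conclusion

Context-free languages can be learned with membership queries in quasi-polynomial time under product distributions and known hidden Markov sources. The learner needs no information about nonterminals or parse trees. For unambiguous grammars, the optimal agnostic error is reached in the same time.

We do not know whether polynomial time is possible, even for nondeterministic automata. We also do not know whether (3) extends to ambiguous grammars.

## References

- N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.
- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 1987.
- D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 1995.
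- A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 2000.
- M. Carmosino, R. Impagliazzo, V. Kabanets and A. Kolokolova. Learning algorithms from natural proofs. *CCC*, 2016.
- A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *JMLR*, 2007.
- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616, 2023.
- V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- P. Gopalan, A. Kalai and A. Klivans. Agnostically learning decision trees. *STOC*, 2008.
- P. Gopalan, A. Klivans and R. Meka. Learning functions of halfspaces using prefix covers. *COLT*, 2012.
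- V. Gore, M. Jerrum, S. Kannan, Z. Sweedyk and S. Mahaney. A quasi-polynomial-time algorithm for sampling words from a context-free language. *Inf. Comput.*, 1997.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- R. Impagliazzo and A. Wigderson. Randomness vs time: derandomization under a uniform assumption. *J. Comput. Syst. Sci.*, 2001.
- H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning*, 1990.
- J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *J. Comput. Syst. Sci.*, 1997.
- A. Karchmer. Distributional PAC-learning from Nisan's natural proofs. *ITCS*, 2024.
- E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.
- P. Lewis, R. Stearns and J. Hartmanis. Memory bounds for recognition of context-free and context-sensitive languages. *Symposium on Switching Circuit Theory and Logical Design*, 1965.
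- W. Ogden, R. Ross and K. Winklmann. An "interchange lemma" for context-free languages. *SIAM J. Comput.*, 1985.
- Y. Peng, Y. Khoo and D. Wang. Multivariate density estimation via variance-reduced sketching. arXiv:2401.11646, 2024.
- Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theor. Comput. Sci.*, 1990.
- H. Seki, T. Matsumura, M. Fujii and T. Kasami. On multiple context-free grammars. *Theor. Comput. Sci.*, 1991.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs related to Theorem 2

*Proof of Theorem 2.* Put $P=\binom k2$. For $\varphi:\Omega\to\mathbb R$, define the seminorm
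$$
\Delta(\varphi)=\max_{p<q}\ \mathbb E_z\|\varphi(\cdot,\cdot,z)\|_\square ,
$$
where $z$ denotes the blocks other than $p$ and $q$. Every cross $c$, including the constant $1$, satisfies $|\langle\varphi,c\rangle|\le\Delta(\varphi)$.

**Step 1.** We first compare $\Delta$ with the $L_1$ distance. Let $f$ be the OR of the crosses $c_1,\dots,c_s$, and let $V:\Omega\to[0,1]$. Since $f=1$ wherever $c_\ell=1$,
$$
\langle f,1-V\rangle\le\sum_\ell\langle c_\ell,1-V\rangle=\sum_\ell\langle c_\ell,f-V\rangle\le s\,\Delta(f-V).
$$
Pointwise, $|f-V|=2f(1-V)-(f-V)$. Therefore
$$
\|f-V\|_1\le(2s+1)\,\Delta(f-V). \tag{7}
$$

**Step 2.** Condition on the rounds before $t$. Then $W_t$ is a fixed function on $\Omega$, independent of the samples of round $t$. For each pair $p<q$ and each $z$, apply Lemma 1 below to the restrictions of $f-W_t$, $F_p-W_t$ and $F_q-W_t$. Averaging over $z$ gives
$$
\mathbb E\langle f-W_t,h_{t,p,q}\rangle\ge\kappa\,\mathbb E_z\|(f-W_t)(\cdot,\cdot,z)\|_\square-2\|F_p-f\|_1-2\|F_q-f\|_1-\frac6m .
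$$
This uses only linearity of expectation, so it does not matter that all values of $z$ share the same samples. Averaging over the pairs and removing the conditioning, we get
$$
\mathbb E\langle f-W_t,h_t\rangle\ge\frac\kappa P\,\mathbb E\,\Delta(f-W_t)-4\eta-\frac6m . \tag{8}
$$

**Step 3.** Since $\|h_t\|_\infty\le1$, Lemma 6 in Appendix D gives $\frac1T\sum_t\langle f-W_t,h_t\rangle\le1/m$. By (8) and the convexity of $\Delta$,
$$
\mathbb E\,\Delta(f-W)\le\frac P\kappa\Big(4\eta+\frac7m\Big).
$$
Together with (7), this proves (4).

**Step 4.** The algorithm requests at most $2NTP\le k^2m^4$ slices. All values of $W_t$ are multiples of $1/(mP)$, and all values of $W$ are multiples of $1/(m^3P)$.

Let $Z_p$ be the set of all values sampled for block $p$, so that $|Z_p|\le2km^4$. Given a test point $x$, form the grid
$$
\Gamma=\prod_{p=1}^k\big(Z_p\cup\{x_p\}\big).
$$
For $x'\in\Gamma$, the formula for $h_t(x')$ involves only $W_t$ and the requested slices. It evaluates them at points obtained by replacing at most two blocks of $x'$ with sampled values, and these points lie in $\Gamma$.

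We can therefore tabulate $W_1,W_2,\dots,W_T$ on $\Gamma$ in turn. Since $|\Gamma|=m^{O(k)}$, this has the stated cost. ∎

**Lemma 1.** *Let $\varphi,\varphi_1,\varphi_2:\mathcal A\times\mathcal B\to[-1,1]$, and put $\delta_i=\|\varphi_i-\varphi\|_1$. Draw $a_1,\dots,a_N$ from $\mathcal A$ and $b_1,\dots,b_N,b_1',\dots,b_N'$ from $\mathcal B$, all independently. Let $\sigma$ satisfy the guarantee of Theorem 1 for $A_{ij}=\varphi_1(a_i,b_j)$, and depend only on this matrix. Define*
$$
v(b)=\operatorname{sign}\sum_i\sigma_i\varphi_1(a_i,b),\qquad u(a)=\operatorname{sign}\sum_jv(b'_j)\varphi_2(a,b'_j).
$$
*Then*
$$
\mathbb E\langle\varphi,u\otimes v\rangle\ge\kappa\|\varphi\|_\square-2\delta_1-2\delta_2-6/\sqrt N .
$$

*Proof.* Write $g(b)=\frac1N\sum_i\sigma_i\varphi_1(a_i,b)$.

**Step 1.** Let $u^*,v^*$ attain $\|\varphi_1\|_\square$. Using $\alpha_i=u^*(a_i)$ and $\beta_j=v^*(b_j)$ in Theorem 1, we obtain
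$$
\mathbb E\,\frac1N\sum_j|g(b_j)|\ge\kappa\|\varphi_1\|_\square\ge\kappa\|\varphi\|_\square-\delta_1 .
$$

**Step 2.** Condition on the $a_i$. Apply Lemma 5 in Appendix D to the kernel $(b,i)\mapsto\varphi_1(a_i,b)$, with samples $b_j$ and the uniform measure on $[N]$. Its bound is uniform over $\sigma\in[-1,1]^N$. Hence
$$
\mathbb E\|g\|_1\ge\kappa\|\varphi\|_\square-\delta_1-2/\sqrt N .
$$

**Step 3.** Because $v=\operatorname{sign}g$,
$$
\|g\|_1=\frac1N\sum_i\sigma_i\,(\varphi_1v)(a_i)\le\frac1N\sum_i|(\varphi_1v)(a_i)| .
$$
Apply Lemma 5 again, now to $\varphi_1$ with samples $a_i$. Its bound is uniform over $v$, so $\mathbb E\|\varphi_1v\|_1\ge\mathbb E\|g\|_1-2/\sqrt N$. Also, $\|(\varphi_1-\varphi_2)v\|_1\le\delta_1+\delta_2$. Thus
$$
\mathbb E\|\varphi_2v\|_1\ge\kappa\|\varphi\|_\square-2\delta_1-\delta_2-4/\sqrt N .
$$

**Step 4.** The samples $b'_j$ are independent of $v$. Given $v$, the quantity $\zeta(a)=\frac1N\sum_jv(b'_j)\varphi_2(a,b'_j)$ has mean $(\varphi_2v)(a)$ and variance at most $1/N$.

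For real numbers $\zeta$ and $\xi$, we have $\operatorname{sign}(\zeta)\,\xi\ge|\xi|-2|\zeta-\xi|$. It follows that
$$
\mathbb E\langle\varphi_2,u\otimes v\rangle\ge\mathbb E\|\varphi_2v\|_1-2/\sqrt N .
$$
Finally, replacing $\varphi_2$ by $\varphi$ on the left changes the value by at most $\delta_2$. ∎

## B Proofs related to Theorem 3

*Proof of Theorem 3.*

**Step 1.** If $|J|\ge k$, every block has at least $\lfloor|J|/k\rfloor\ge|J|/(2k)$ positions. Each recursive call therefore multiplies $|J|$ by at most $1-1/(2k)$. Since $ne^{-L/(2k)}\le1<k$, the recursion has depth at most $L$.

**Step 2.** Put $\eta_0=\mu(y\ne f)$, and define
$$
e(J)=\mathbb E_{w\sim\mu_{[n]\setminus J}}\ \mathbb E\,\big\|\mathrm{Learn}(J,w)-f(\cdot,w)\big\|_1 .
$$
If $|J|<k$, then $e(J)=\eta_0$.

Suppose $|J|\ge k$, and fix $w$. For the analysis, run $\mathrm{Learn}(J\setminus J_p,(w,a))$ in advance for *every* $p$ and $a\in\Sigma^{J_p}$, with independent randomness. This does not change the law of the output. It defines $F_1,\dots,F_k$ on all of $\Sigma^J$, independently of the samples drawn by Algorithm 1.

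By separability, $f(\cdot,w)$ is an OR of at most $s$ crosses. Apply Theorem 2 conditionally on the $F_p$, and then average over them and over $w$. Since $\mu$ is a product distribution, $(w,a)$ has law $\mu_{[n]\setminus(J\setminus J_p)}$ when $a\sim\mu_{J_p}$. Hence
$$
e(J)\le\Lambda\Big(\frac1k\sum_{p=1}^ke(J\setminus J_p)+\frac1m\Big).
$$
As $\Lambda\ge2$, induction on the depth gives
$$
e([n])\le\Lambda^L\eta_0+\frac{\Lambda+\dots+\Lambda^L}m\le\Lambda^L\eta_0+\frac\varepsilon2 .
$$
Now (5) follows from $\mu(h\ne f)\le2\|W-f\|_1$.

**Step 3.** Each call has at most $k^2m^4$ children, and these are determined by its samples alone. So all queries can be chosen before any answer is seen. Each leaf makes at most $|\Sigma|^{k-1}$ queries.

By Theorem 2, evaluating a hypothesis requires $m^{O(k)}$ evaluations of its children and $m^{O(k)}$ other operations. The total cost is therefore $|\Sigma|^{O(k)}m^{O(kL)}$. For fixed $k$, we have $L=O(\log n)$ and $\log m=O(\log n\,\log(2s)+\log(1/\varepsilon))$, which gives the stated bound. ∎

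## C Proofs related to Theorem 4

Fix an unambiguous grammar $G$ with at most $S$ rules. An *anchored rule* is a rule $X\to YZ$ together with two adjacent intervals, the spans of $Y$ and $Z$. There are at most $s=Sn^3$ anchored rules.

For a set $D$ of anchored rules, let $g_D:\Sigma^n\to\{0,1\}$ indicate the strings that have a parse tree using no member of $D$. Define
$$
\mathcal G_J=\{g_D(\cdot,w):\ D\text{ arbitrary},\ w\in\Sigma^{[n]\setminus J}\}.
$$
In particular, $f_G=g_\emptyset\in\mathcal G_{[n]}$.

We say that $\mathrm{Fit}$ has *accuracy $e$ on $J$* if, for all admissible inputs, $W=\mathrm{Fit}(J,\varphi,\mathcal R)$ satisfies
$$
|\mathbb E\langle\varphi-W,g\rangle|\le e\quad(g\in\mathcal G_J),\qquad
|\mathbb E\langle\varphi-W,r\rangle|\le\frac2M\quad(r\in\mathcal R). \tag{9}
$$

### C.1 Optimal error

*Proof of Theorem 4.*

**Step 1.** By Lemma 2 below, $\mathrm{Fit}$ has accuracy $e=(14s)^L/m$ on $[n]$. Put $g^*=2f_G-1$. Conditionally on $H_t$, the bounds (9) give
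$$
\mathbb E\langle\varphi-R_t,g^*-H_t\rangle\le2e+4/M .
$$
Lemma 6, applied to (6), gives $m^{-2}\sum_t\langle R_t,g^*-H_t\rangle\le1/m$. Adding the two bounds and using $4/M\le1/m$, we obtain
$$
\mathbb E\langle\varphi,g^*-H\rangle\le2e+2/m .
$$

Every Boolean function $h'$ satisfies $\mu(h'\ne y)=\frac12(1-\langle\varphi,2h'-1\rangle)$, and $\mathbb E_\theta(2h-1)=H$. Therefore
$$
\mathbb E\,\mu(h\ne y)-\mu(f_G\ne y)\le e+1/m\le\varepsilon .
$$

**Step 2.** The recursion has depth at most $L$. Each call makes $m^{O(1)}$ recursive calls, and $m^{O(1)}+|\Sigma|$ oracle queries of its own.

Store all functions created during the run in one circuit. Its gates are one-letter tables, sums, rescalings, products and clippings, and there are $m^{O(L)}$ of them. Every gate is evaluated on a restriction of the same input string, so each stored function can be evaluated in one pass.

An oracle query at any depth costs one query to $y$ and at most $L$ evaluations of stored functions.

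Finally, the tables are rounded, and each path in the circuit contains at most $L$ product gates. All values are therefore rationals with $m^{O(L)}$ bits. The total time is $\operatorname{poly}(|\Sigma|)\,m^{O(L)}$, which is bounded by (1). ∎

**Lemma 2.** *If $1\le|J|\le(3/2)^\ell$ for an integer $\ell\ge0$, then $\mathrm{Fit}$ has accuracy $e_\ell=(14s)^\ell/m$ on $J$.*

*Proof.* For $|J|=1$, we have $\|\varphi-W\|_\infty\le1/M$, which suffices. For $|J|\ge2$ we use induction on $\ell$. If $I$ is balanced, both $I$ and $J\setminus I$ have size at most $(3/2)^{\ell-1}$.

**Step 1.** Let $\beta_t=\max_{c\in\mathcal C_t}\langle\varphi-W_t,c\rangle$. Since $\mathcal C_t$ is closed under negation, $\beta_t$ also bounds the absolute values of these correlations.

Each estimate in the algorithm has variance at most $1/(4|\mathcal C_t|M^2)$. The expected largest error is at most the square root of the sum of the variances, which is at most $1/(2M)$. Hence
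$$
\mathbb E\langle\varphi-W_t,c_t\rangle\ge\mathbb E\beta_t-1/M .
$$
Lemma 6, with $M$ in place of $m$, now gives
$$
M^{-2}\sum_t\mathbb E\beta_t\le2/M . \tag{10}
$$
As $\pm\mathcal R\subseteq\mathcal C_t$, this proves the second bound in (9).

**Step 2.** Fix a balanced $I$, and fix $u\in\pm\mathcal G_I$ and $v\in\mathcal G_{J\setminus I}$. Condition on the rounds before $t$, so that $\psi=(\varphi-W_t)/2$ is fixed.

Apply Lemma 4 to $u$ with weight $v$. It gives a linear combination $\bar u$ of the list $\mathrm{Range}(I,\psi)$, whose coefficients have absolute sum at most $m$. In particular $\|\bar u\|_\infty\le m$. Moreover $\|\bar u\|_2\le1$, and
$$
\mathbb E\langle\psi,(u-\bar u)\otimes v\rangle\le e_{\ell-1}+2/m .
$$

The list $\mathrm{Range}(J\setminus I,\psi)$ is independent of $\bar u$. Condition on $\bar u$, and apply Lemma 4 on the other side, to $v$ with weight $\bar u$. It gives a linear combination $\bar v$ of this second list, whose coefficients have absolute sum at most $m^2$, and
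$$
\mathbb E\langle\psi,\bar u\otimes(v-\bar v)\rangle\le e_{\ell-1}+2/m .
$$

Expanding the product shows that $2\langle\psi,\bar u\otimes\bar v\rangle\le m^3\beta_t$. Combining the three bounds and removing the conditioning, we obtain
$$
\mathbb E\langle\varphi-W_t,u\otimes v\rangle\le m^3\,\mathbb E\beta_t+4e_{\ell-1}+8/m .
$$
Average over $t$, and use (10) with $M=m^4$. Since both signs of $u$ are allowed,
$$
|\mathbb E\langle\varphi-W,u\otimes v\rangle|\le4e_{\ell-1}+10/m .
$$

**Step 3.** By Lemma 3, every $g\in\mathcal G_J$ is a sum of at most $s$ such products. Since $1/m\le e_{\ell-1}$,
$$
|\mathbb E\langle\varphi-W,g\rangle|\le s\,(4e_{\ell-1}+10/m)\le14s\,e_{\ell-1}=e_\ell .
$$
This is the first bound in (9). ∎

### C.2 Decomposition and range estimation

**Lemma 3.** *If $|J|\ge2$, every $g\in\mathcal G_J$ is a sum of at most $s$ functions $u\otimes v$, each with $u\in\mathcal G_I$ and $v\in\mathcal G_{J\setminus I}$ for some balanced $I$.*

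*Proof.* Call an anchored rule *central* if its two spans together contain more than $2|J|/3$ positions of $J$, while each alone contains at most $2|J|/3$.

In a parse tree, the nodes whose spans contain more than $2|J|/3$ positions of $J$ form a path from the root. The last node of this path uses a binary rule, because $1\le2|J|/3$. Hence every parse tree uses exactly one central rule.

Let $g=g_D(\cdot,w)$. For a central rule $\rho$, let $D_\rho$ consist of $D$ and all central rules other than $\rho$. Since parse trees are unique,
$$
g_D=\sum_{\rho\text{ central}}g_{D_\rho}.
$$

Fix $\rho$. Of its two spans, let $K$ be one that contains the most positions of $J$. Then $I=K\cap J$ is balanced.

All trees that avoid $D_\rho$ use $\rho$, so they have the same nonterminal over $K$. Exchanging the subtrees over $K$ between two such trees gives trees that still avoid $D_\rho$. Thus $g'=g_{D_\rho}(\cdot,w)$ indicates a product set in $\Sigma^I\times\Sigma^{J\setminus I}$.

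If this set is empty, omit the term. Otherwise choose a point $(a^*,b^*)$ in it. Then $g'(a,b)=g'(a,b^*)\,g'(a^*,b)$. Both factors are restrictions of $g_{D_\rho}$, so they lie in $\mathcal G_I$ and $\mathcal G_{J\setminus I}$ respectively. ∎

**Lemma 4.** *Let $I$ be a nonempty proper subset of $J$ on which $\mathrm{Fit}$ has accuracy $e$. Fix $\psi:\Sigma^J\to[-1,1]$, a function $u\in\pm\mathcal G_I$, and a weight $\omega:\Sigma^{J\setminus I}\to\mathbb R$ with $\|\omega\|_2\le1$ and $\|\omega\|_\infty\le m$. Let $r_1,\dots,r_{m^2}$ be the output of $\mathrm{Range}(I,\psi)$. There is a function $\bar u=\sum_i\lambda_ir_i$, with coefficients depending on this run, such that*
$$
\|\bar u\|_2\le1,\qquad\sum_i|\lambda_i|\le m\|\omega\|_\infty,\qquad\mathbb E\langle\psi,(u-\bar u)\otimes\omega\rangle\le e+\frac2m .
$$

*Proof.* Let $\Pi(g)=g/\max\{1,\|g\|_2\}$ be the projection onto the unit ball. For the analysis only, define
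$$
u_1=0,\qquad u_{i+1}=\Pi\big(u_i+\omega(b_i)r_i/m\big),\qquad\bar u=m^{-2}\sum_{i=1}^{m^2}u_i .
$$
Each $u_i$ has norm at most one and is a linear combination of $r_1,\dots,r_{i-1}$. Its coefficients have absolute sum at most $m\|\omega\|_\infty\le m^2$. This proves the first two claims.

Condition on $b_i$ and on the first $i-1$ iterations. Then $u_i$ is a fixed combination of the functions passed to the $i$-th call of $\mathrm{Fit}$. By (9), the conditional mean of $\langle\psi(\cdot,b_i)-r_i,u-u_i\rangle$ has absolute value at most $e+2m^2/M=e+2/m^2$.

Multiply by $\omega(b_i)$ and take expectations. Since $b_i$ is independent of $u_i$ and $\|\omega\|_1\le1$,
$$
\mathbb E\langle\psi,(u-u_i)\otimes\omega\rangle\le\mathbb E\langle\omega(b_i)r_i,u-u_i\rangle+e+\frac2{m^2}.
$$
We have $\mathbb E\|\omega(b_i)r_i\|_2^2\le\|\omega\|_2^2\le1$. By Lemma 6, the first term on the right therefore has average at most $1/m$ over $i$. The last claim follows because $2/m^2\le1/m$. ∎

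## D Deviation and regret bounds

Both lemmas in this section are standard. We include their short proofs.

**Lemma 5.** *Let $\varphi:\mathcal A\times\mathcal B\to[-1,1]$, and let $a_1,\dots,a_N$ be independent samples from $\mathcal A$. Then*
$$
\mathbb E\sup_{\|v\|_\infty\le1}\Big(\frac1N\sum_i|(\varphi v)(a_i)|-\|\varphi v\|_1\Big)\le\frac2{\sqrt N}.
$$

*Proof.* Let $\xi_1,\dots,\xi_N$ be independent uniform signs. By symmetrization, the left side is at most $2\,\mathbb E\sup_v\frac1N\sum_i\xi_i|(\varphi v)(a_i)|$.

The contraction inequality states that $\mathbb E\sup_{t\in\mathcal T}\sum_i\xi_i\phi(t_i)\le\mathbb E\sup_{t\in\mathcal T}\sum_i\xi_it_i$ for every bounded $\mathcal T\subset\mathbb R^N$ and every $1$-Lipschitz $\phi$ (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Taking $\phi=|\cdot|$ gives the bound
$$
2\,\mathbb E\sup_v\frac1N\sum_i\xi_i(\varphi v)(a_i)=2\,\mathbb E\,\mathbb E_b\Big|\frac1N\sum_i\xi_i\varphi(a_i,b)\Big|\le\frac2{\sqrt N},
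$$
where the last step is the Cauchy–Schwarz inequality. ∎

**Lemma 6** (Zinkevich, 2003). *Let $\mathcal K$ be a closed convex set of functions that contains $0$, with metric projection $\Pi$. Let $g\in\mathcal K$ satisfy $\|g\|_2\le1$. For arbitrary functions $d_1,\dots,d_{m^2}$, set $w_1=0$ and $w_{t+1}=\Pi(w_t+d_t/m)$. Then*
$$
\frac1{m^2}\sum_{t=1}^{m^2}\langle d_t,g-w_t\rangle\le\frac1{2m}\Big(1+\frac1{m^2}\sum_{t=1}^{m^2}\|d_t\|_2^2\Big).
$$
*When $\mathcal K$ consists of the functions with values in an interval, $\Pi$ is clipping.*

*Proof.* Projection does not increase the distance to $g$. Hence
$$
\|g-w_{t+1}\|_2^2\le\|g-w_t\|_2^2-\frac2m\langle d_t,g-w_t\rangle+\frac{\|d_t\|_2^2}{m^2}.
$$
Sum over $t$, use $\|g-w_1\|_2\le1$, and divide by $2m$. ∎
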